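# The PSIPS Sampling Rule Needs Exponentially Many Posterior Draws to Be Near-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PSIPS algorithm of Kone, Jourdan and Kaufmann identifies the Pareto set of a linear bandit with asymptotically optimal sample complexity. It replaces the usual best-response oracle by rejection sampling from an inflated posterior. We determine what this replacement costs. On an easy instance with $K$ arms and $d$ objectives, PSIPS with at most $M$ draws per round uses $\Omega\big(K/(1+d^{-1}\log M)\big)$ times the optimal number of samples, for every constant inflation and every correct stopping rule. Coming within a constant factor of the optimum therefore takes $e^{\Omega(dK)}$ draws. When the inflation grows linearly with time, we find the limiting design $V$ on every non-degenerate instance. It satisfies $M\ge(\det V_{\rm D}/\det V)^{d/2}$, where $V_{\rm D}$ is the D-optimal design, and it never improves on that non-adaptive design by more than a factor $2+4d^{-1}\log M$. The order of this trade-off is sharp.

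## 1 INTRODUCTION

A pure exploration algorithm spends observations, and it spends computation in choosing them. Asymptotically optimal algorithms usually devote this computation to finding the alternative that is hardest to tell from their current estimate. With several objectives the search is expensive, and Kone et al. (2025) proposed to replace it by draws from a posterior. Their algorithm, PSIPS, is optimal as the risk $\delta$ tends to zero, a limit in which the number of draws also diverges. We ask whether this guarantee can be improved to hold at a moderate risk, or with a moderate number of draws.

We use their model. A set $\mathcal A$ of $K\ge2$ arms spans $\mathbb R^h$. The unknown parameter $\theta$ lies in a known convex set $\Theta\subseteq\mathbb R^{h\times d}$ with non-empty interior. Pulling $a\in\mathcal A$ returns an independent sample of $\mathcal N(\theta^\top a,\Sigma)$, where $\Sigma\succ0$ is known. The *unstructured* case has $\mathcal A=\{e_1,\dots,e_K\}$ and $\Theta=\mathbb R^{K\times d}$.

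**Pareto Set Identification.** Let $\mathcal Z\subset\mathbb R^h$ be a finite set of answers. The Pareto set $S^\star(\lambda)$ consists of those $z\in\mathcal Z$ for which no $x\in\mathcal Z$ makes $\lambda^\top(x-z)$ a non-zero vector with non-negative entries. We write $\mathrm{Alt}(S)=\{\lambda:S^\star(\lambda)\ne S\}$ and $\Lambda=\Theta\cap\mathrm{Alt}(S^\star(\theta))$. An algorithm stops after $\tau_\delta$ samples. It is *$\delta$-correct* if, for every parameter in $\Theta$, it stops with a wrong Pareto set with probability at most $\delta$.

**Notation.** For an allocation $\omega$ over $\mathcal A$, let $V_\omega=\sum_a\omega_aaa^\top$. The *D-optimal design* $V_{\rm D}$ maximizes $\det V_\omega$. It does not depend on $\theta$, and in the unstructured case it is uniform sampling. For $U\in\mathbb R^{h\times d}$ and symmetric $V$, let $\|U\|_V^2=\mathrm{Tr}(U^\top VU\Sigma^{-1})$. The standard Gaussian density and upper tail are $\varphi$ and $\bar\Phi$.

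**Characteristic Time.** For a design $V$, define
$$2\,\mathcal T(V)^{-1}=\inf_{\lambda\in\Lambda}\|\lambda-\theta\|_V^2,\qquad T^\star=\inf_\omega\mathcal T(V_\omega).$$
The optimal expected sample complexity is $(1+o(1))T^\star\log(1/\delta)$ as $\delta\to0$ (Garivier and Kaufmann, 2016; Kone et al., 2025).

### 1.1 Algorithms

**Sampling Rule.** Fix $\xi>0$, an exploration rate $\alpha\in(0,1/2)$, an allocation $\omega_{\exp}$ with $V_{\omega_{\exp}}\succ0$, and numbers $\eta_t>0$. Let $V_t=\xi I+\sum_{s<t}a_sa_s^\top$, let $\hat\theta_t$ be the corresponding ridge estimator, and let $\hat S_t=S^\star(\hat\theta_t)$. The posterior inflated by $1/\eta_t$ is
$$\Pi_t=\mathcal N\big(\hat\theta_t,\ \eta_t^{-1}\,\Sigma\otimes V_t^{-1}\big).$$
In round $t$, PSIPS does the following.

1. It draws from $\Pi_t$ until a draw $\lambda_t$ falls in $\Theta\cap\mathrm{Alt}(\hat S_t)$.
2. It gets $\omega_t$ from AdaHedge (de Rooij et al., 2014) and pulls $a_t\sim\tilde\omega_t=(1-t^{-\alpha})\omega_t+t^{-\alpha}\omega_{\exp}$.
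3. It gives AdaHedge the gains $g_{t,a}=\|\lambda_t-\hat\theta_t\|^2_{aa^\top}$.

For bounded $\Theta$, Kone et al. take $\eta_t$ constant. We also study $\eta_t=\rho/t$, which keeps the spread of $\Pi_t$ from shrinking. Our results hold for every $\delta$-correct stopping rule, including theirs, which reuses the draws of step 1.

**Computational Cost.** Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, the mean number of draws in step 1 is
$$M_t=1/\Pi_t\big(\Theta\cap\mathrm{Alt}(\hat S_t)\big).$$
If draws outside $\Theta$ are not charged, the mean is $M_t^\circ=\Pi_t(\Theta)M_t\le M_t$.

### 1.2 Contributions

Theorem 1 is a finite-confidence lower bound for PSIPS with any constant $\eta\le1$. On an explicit instance, its sample complexity is at least of order
$$T^\star\min\{K\log(1/\delta),\ dK/\eta\}.$$
Raising $\eta$ lowers the second term but raises the number of draws exponentially. No choice of $\eta\le 1$ is both near-optimal and cheap.

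Theorem 2 explains this on general instances. For $\eta_t=\rho/t$, the rule maximizes the log-cost of rejection sampling plus the barrier $\frac d2\log\det V$. Its gain over the D-optimal design is then at most logarithmic in the number of draws (Corollary 1). Proposition 1 computes the trade-off exactly on the instance of Theorem 1.

### 1.3 Related Work

The game-based approach is due to Degenne et al. (2019). Li et al. (2024) introduced the posterior sampling min learner for linear best arm identification. Kone et al. (2025) extended it to Pareto sets, where the best response is costly to compute (Crepon et al., 2024). Kone and Jamieson (2026) carried it to Markov decision processes. These three posterior sampling papers prove asymptotic optimality. The analysis of Kone et al. contains a regret term $dh\,\eta^{-1}\log t$, and Theorem 1 shows that the factor $dh/\eta$ reflects a real loss. We know of no earlier lower bound specific to these sampling rules.

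Rejection sampling is known to slow down as the posterior concentrates, for instance in Top-Two Thompson Sampling (Russo, 2016; Shang et al., 2020). We show that PSIPS allocates well *only* once its rejection step is exponentially slow. Rules that use a draw only to select a piece of the alternative (Qin and You, 2023) are not covered by our bounds.

Several ideas in the proofs come from elsewhere. Sampling where the predictive variance is largest leads to the D-optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970). Abernethy and Hazan (2016) relate Gibbs sampling to barrier methods. The averaging argument behind Theorem 2 is a form of anytime online-to-batch conversion (Cutkosky, 2019). Relative entropy is the usual potential for Hedge in games (Mertikopoulos et al., 2018). Theorem 1 needs a weighted version of it that forgets the early rounds.

## 2 A HARD INSTANCE FOR PSIPS

The instance has $K$ treatments and a known baseline:
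$$\mathcal A=\{e_1,\dots,e_K\},\qquad\mathcal Z=\mathcal A\cup\{0\},\qquad\Sigma=I_d .$$
Let $\theta^0\in\mathbb R^{K\times d}$ have first row $(0,2,\dots,2)$ and all other entries equal to $-2$. Let $\Theta=\theta^0+[-1,1]^{K\times d}$. The true parameter $\theta$ equals $\theta^0$, except that $\theta_{1,1}=\Delta\in(0,1/4]$. We take $\xi=1$ and $\omega_{\exp}$ uniform.

**Alternatives.** For $\lambda\in\Theta$, the baseline dominates $e_2,\dots,e_K$. If $\lambda_{1,1}>0$, the Pareto set is $\{e_1\}$. If $\lambda_{1,1}<0$, it is $\{0,e_1\}$, or $\{0\}$ when $d=1$. Up to a null set, every set $\Theta\cap\mathrm{Alt}(S)$ is therefore one of the three boxes
$$\Theta,\qquad\Theta\cap\{\lambda_{1,1}\le0\},\qquad\Theta\cap\{\lambda_{1,1}\ge0\}.\tag{1}$$

**Complexity.** We have $\mathcal T(V_\omega)=2/(\omega_1\Delta^2)$. Hence $T^\star=2/\Delta^2$, and uniform sampling loses a factor $K$.

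The instance is also easy at finite confidence. One can pull only $e_1$ and test the sign of $\theta_{1,1}$ at sample sizes $2^j$, with risks $\delta/(2j^2)$. This is $\delta$-correct and uses $O\big(T^\star(\log(1/\delta)+\log\log T^\star)\big)$ samples on average.

## 3 LOWER BOUNDS

**Expected Sample Complexity.** The first result concerns constant inflation, as in the original algorithm.

**Theorem 1.** *There are $c,C>0$, depending only on $\alpha$, with the following property. Let $K\ge2$, $d\ge1$, $\eta\in(0,1]$, $\Delta\le(Kd/\eta)^{-C}$ and $\delta\le0.01$. On the instance of Section 2, run the sampling rule with $\eta_t=\eta$ and any $\delta$-correct stopping rule. Then*
$$\mathbb E[\tau_\delta]\ \ge\ \frac{c\,K}{1+\eta\log(1/\delta)/d}\;T^\star\log(1/\delta).$$
*Moreover, with probability at least $1/5$, some round $t\le\tau_\delta$ has $M_t^\circ\ge\delta^{-\eta/160}$. Consequently, if $\sup_{t\le\tau_\delta}M_t^\circ\le M$ with probability more than $4/5$, then*
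$$\mathbb E[\tau_\delta]\ \ge\ \frac{c\,K}{1+d^{-1}\log M}\;T^\star\log(1/\delta).$$

If $M$ is polynomial in $K$ and $d$, the loss is $\Omega(K/\log K)$. If also $d\ge\log K$, it is $\Omega(K)$, as for uniform sampling. A constant loss requires $M=e^{\Omega(dK)}$.

Kone et al. prescribe $1/\eta=8\max_a\|a\|_2^2\cdot\max_{\lambda\in\Theta,\,c\in[d]}\|\lambda e_c\|_2^2$, which is of order $K$ here. With that choice, a constant loss requires $\log(1/\delta)=\Omega(dK^2)$, however the draws are generated.

**Limiting Design.** Call an instance *non-degenerate* if $S^\star$ is constant near $\theta$ and $\Lambda$ has positive Lebesgue measure. For $\rho>0$ and $V\succeq0$, let
$$F(V)=-\log\int_\Lambda\exp\Big(-\frac\rho2\|\lambda-\theta\|_V^2\Big)\,d\lambda .$$
For invertible $V$, let $P(V)$ be the mass of $\Lambda$ under $\mathcal N(\theta,\Sigma\otimes(\rho V)^{-1})$. Then
$$F(V)=\log\frac1{P(V)}+\frac d2\log\det V+\text{const}.\tag{2}$$

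**Theorem 2.** *On any non-degenerate instance, run the sampling rule with $\eta_t=\rho/t$. The function $F$ has a unique maximizer $V_\rho$ among the matrices $V_\omega$. Almost surely $V_t/t\to V_\rho$ and $M_t\to M_\rho$, where $M_\rho=1/P(V_\rho)$, or $M_\rho=\infty$ if $V_\rho$ is singular. Furthermore,*
$$M_\rho\ \ge\ \Big(\frac{\det V_{\rm D}}{\det V_\rho}\Big)^{d/2}.$$

The proof uses AdaHedge only through its regret bound. The theorem thus holds for any max learner whose regret is $O(\sqrt T\max_{t\le T}\|g_t\|_\infty)$.

**Corollary 1.** *In Theorem 2, suppose that $M_\rho\le M<\infty$. Let $\kappa\ge1$ solve $\kappa-\log\kappa=1+2d^{-1}\log M$, so that $\kappa\le2+4d^{-1}\log M$. Then $V_\rho\preceq\kappa V_{\rm D}$, and every family of $\delta$-correct stopping rules satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ \ge\ \mathcal T(V_\rho)\ \ge\ \frac{\mathcal T(V_{\rm D})}{\kappa}.$$
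*In the unstructured case, the limiting allocation is within total variation distance $\sqrt{\log M/(dK)}$ of uniform.*

For example, take best arm identification with unit variances and means $(\Delta,0,-1,\dots,-1)$. As $\Delta\to0$, $\mathcal T(V_{\rm D})/T^\star\to K/2$. A constant loss thus needs $e^{\Omega(K)}$ draws per round, although the exact best response takes $O(K)$ operations.

**Sharpness.** On the instance of Section 2, the trade-off has a closed form. Let $\psi(z)=z\varphi(z)/\bar\Phi(z)$.

**Proposition 1.** *Fix $z>0$ and set*
$$R=1+\frac{d(K-1)}{d+\psi(z)},\qquad\rho=\frac{z^2R}{\Delta^2}.$$
*As $\Delta\to0$, we have $M_\rho\to1/\bar\Phi(z)$ and $\mathcal T(V_\rho)/T^\star\to R$.*

With $M=1/\bar\Phi(z)$, we have $\psi(z)\sim2\log M$ as $z\to\infty$. So $R$ has order $1+K/(1+d^{-1}\log M)$, and this schedule attains the trade-off of Theorem 1. As $K\to\infty$, the gain $K/R$ over uniform sampling tends to $1+\psi(z)/d$, which is equivalent to $\kappa$ for large $M$. Reaching $R=1+\varepsilon$ takes $\log M\sim d(K-1)/(2\varepsilon)$ as $\varepsilon\to0$.

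### 3.1 Proof Sketches

#### 3.1.1 Proof Sketch of Theorem 1

A best response leaves an irrelevant arm unchanged and gives it no gain. A posterior draw moves it at random, which gives it mean gain $d/(\eta N)$ after $N$ pulls. Hedge tends to equalize gains, so it keeps pulling such arms.

A regret bound does not turn this into a proof. The gains decay like $1/t$, so an imbalance from the first rounds weighs as much as the whole second half of the run. We instead weight the lag of each arm behind Hedge's soft maximum by the cube root of that arm's cumulative allocation. Adding a log-determinant term gives a potential that, up to lower-order errors, can grow only through the extra gain of arm 1. This bounds the share of arm 1, and a change of measure concludes.

#### 3.1.2 Proof Sketch of Theorem 2

Up to a vanishing error, the mean gains are proportional to the gradient of the concave function $F$ at $V_t/t$. A no-regret learner therefore drives $V_t/t$ to the maximizer of $F$. The determinant inequality follows from (2), from $F(V_\rho)\ge F(V_{\rm D})$, and from $P(V_{\rm D})\le1$.

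## 4 PERSPECTIVES

Our lower bounds concern the PSIPS sampling rule. They do not limit other algorithms, or the posterior sampling stopping rule on its own. Theorem 1 treats the version of PSIPS for bounded $\Theta$. We have not analyzed the data-dependent inflation that Kone et al. use for unbounded $\Theta$.

In their experiments with $K=10$ and $3\le d\le6$, PSIPS performs like uniform sampling, and they conjecture that the optimal allocation is nearly uniform there. Corollary 1 suggests a second explanation: with few draws, the rule is nearly uniform whatever the optimal allocation is. It does not prove this, since the inflation schedules differ.

Subtracting $d\,\eta_t^{-1}a^\top V_t^{-1}a$ from each gain would remove the barrier in (2). The remaining objective need not be concave, and we leave its analysis open.

## A OUTLINE

Appendix B proves Theorem 1. Appendix C proves Theorem 2, Corollary 1 and Proposition 1. Appendix D contains the two auxiliary lemmas. We analyze the sampling rule run forever, since a stopped run is a prefix of that run.

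## B EXPECTED SAMPLE COMPLEXITY

In this appendix, time is shifted so that the first round is $t=K$. Let $N_{t,a}$ be one plus the number of pulls of $e_a$ before round $t$. Then $V_t=\mathrm{diag}(N_t)$ and $\sum_aN_{t,a}=t$.

**Proposition 2.** *There is a constant $C_0=C_0(\alpha)$ such that the following holds on the instance of Section 2, with $\eta_t=\eta\le1$. For an integer $n\ge(Kd/\eta)^{C_0}$, set*
$$b=\frac{\eta\Delta^2}d,\qquad Y=C_0(1+bn),\qquad T=\frac{Kn}Y,\qquad\sigma=\min\{t:N_{t,1}=n\}.$$
*Then $\mathbb P(\sigma>T)\ge0.9$.*

Since $\sigma>n$, we may assume $Y<K$. Then $K>C_0$, $bn<K$ and $T>n$.

The letter $C$ denotes constants that depend only on $\alpha$, and $C_0$ is chosen last. We write $\tilde O(x)$ for a quantity bounded in absolute value by $(Kd\eta^{-1}\log T)^Cx$. Unless stated otherwise, $t\le\min\{\sigma,T\}$.

### B.1 A Good Event

By (1), given $\mathcal F_t$, the variables
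$$G_{t,a,c}=\sqrt{\eta N_{t,a}}\,(\lambda_t-\hat\theta_t)_{a,c}$$
are independent standard Gaussians conditioned on intervals. Let $z_{t,a,c}$ be the distance from $0$ to the corresponding interval. All three boxes contain $\theta^0$, so
$$z_{t,a,c}^2\le\eta N_{t,a}(\hat\theta_t-\theta^0)_{a,c}^2 .$$
AdaHedge is scale invariant, so we multiply the gains by $\eta/d$. They become
$$g_{t,a}=\frac{X_{t,a}}{N_{t,a}},\qquad X_{t,a}=\frac1d\sum_cG_{t,a,c}^2 .$$
Let $B_{a,j}\in\mathbb R^d$ be the sum of the first $j-1$ noise vectors of arm $a$. Row $a$ of $\hat\theta_t-\theta$ equals $(B_{a,j}-\theta_a)/j$ with $j=N_{t,a}$.

For $C$ large enough, each of the following events has probability at least $0.99$.

- **(E1)** $|N_{t,a}-1-\sum_{s<t}\tilde\omega_{s,a}|\le C\sqrt{t\log t}$ for all $a$ and all $t\ge K$.
- **(E2)** $\|B_{a,j}\|_2^2\le Cjd\log(Kj)$ for all $a$ and $j$.
- **(E3)** The first coordinate of $B_{1,j}$ has square at most $Cj(n/j)^{1/6}$ for all $j\le n$.
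- **(E4)** $X_{t,a}\le\frac1d\sum_cz_{t,a,c}^2+C\log t$ for all $a$ and all $t\ge K$.
- **(E5)** The three bounds below hold:
$$\sum_{t,a}\omega_{t,a}\frac{\log^2(KN_{t,a})}{N_{t,a}^2}\le CK\log^2K,\qquad\sum_{t\le T,\,a}\frac{\omega_{t,a}}{N_{t,a}}\le CK\log T,\qquad\sum_{t<\sigma}\omega_{t,1}\le Cn .$$

Event (E1) follows from Azuma's inequality and a union bound. Events (E2) and (E4) follow from chi-square tail bounds, using Lemma 2(a) for (E4). For (E3), apply Kolmogorov's inequality on the blocks $n2^{-i-1}<j\le n2^{-i}$. Block $i$ fails with probability at most $2^{1-i/6}/C$.

For (E5), note that $\omega_t\le\tilde\omega_t/(1-2^{-\alpha})$, including in the first round, where both are uniform. Also $\mathbb E\sum_t\tilde\omega_{t,a}f(N_{t,a})\le\sum_jf(j)$ for every $f\ge0$. Markov's inequality gives the claim.

We work on these five events. We will discard two more events of probability $0.01$ using the following form of Kolmogorov's inequality. If a martingale $Z$ starts at $0$ and has predictable variation $\langle Z\rangle$, then
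$$\mathbb P\big(\exists t:\ |Z_t|\ge x\sqrt v,\ \langle Z\rangle_t\le v\big)\le x^{-2}.\tag{3}$$

### B.2 Gains and Learning Rate

We have $\sum_{s<t}\tilde\omega_{s,a}\ge(t-K)^{1-\alpha}/K$ and $\alpha<1/2$. By (E1), $N_{t,a}\ge\sqrt t$ for all $t\ge K^C$. Hence
$$\log t\le C\log(KN_{t,a}),\qquad 1/N_{t,a}=\tilde O(t^{-1/2}).$$
Together with (E2), the bound $N_{t,a}\ge\sqrt t$ also gives
$$\max_{a,c}|(\hat\theta_t-\theta^0)_{a,c}|\le1/2\qquad\text{for all }t\ge t_0:=(Kd)^C.\tag{4}$$
This uses only (E1) and (E2), and it needs neither $t\le\min\{\sigma,T\}$ nor $Y<K$.

**Size of the gains.** By (E2) and $\eta\le1$,
$$\frac1d\sum_cz_{t,a,c}^2\le C\log(KN_{t,a})+2bN_{t,1}\mathbf 1_{a=1}.$$
Then (E4) gives
$$g_{t,a}\le\frac{C\log(KN_{t,a})}{N_{t,a}}+2b\,\mathbf 1_{a=1}.\tag{5}$$
As $bN_{t,1}\le bn<K$, we get $g_{t,a}=\tilde O(1/N_{t,a})$. Likewise, Lemma 2(a) gives $\mathbb E[X_{t,a}^2\mid\mathcal F_t]=\tilde O(1)$.

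Let $\beta_t$ be the inverse learning rate of AdaHedge, defined in Lemma 1. By (5), the gains are at most $C\log K$. By (5), (E5) and $b^2n\le K^2/n\le1$, we have $\sum_{s<t}\sum_a\omega_{s,a}g_{s,a}^2\le CK\log^2K$. Lemma 1(c) and $K>C_0$ yield
$$\beta_t\le C\sqrt K\log K\le K/2.\tag{6}$$

**Mean of the gains.** Let $\epsilon_t=d^{-1}\big(\mathbb E[G_{t,1,1}^2\mid\mathcal F_t]-1\big)_+$. We have $\epsilon_t=\tilde O(1)$, and Lemma 2(a) with (E3) gives
$$0\le\epsilon_t\le(1+z_{t,1,1}^2)/d\le C(n/N_{t,1})^{1/6}+2bN_{t,1}.\tag{7}$$
We claim that
$$\mathbb E[X_{t,a}\mid\mathcal F_t]=1+\epsilon_t\mathbf 1_{a=1}+\tilde O(t^{-1/2}).\tag{8}$$
For $t<t_0$, this holds because all terms are $\tilde O(1)$ and $t_0=\tilde O(1)$.

For $t\ge t_0$, put $\ell=\sqrt{\eta N_{t,a}}/2$. By (4), the interval of $G_{t,a,c}$ contains $[-\ell,\ell]$ when $(a,c)\ne(1,1)$. Since $\hat\theta_t\in\Theta$, the interval of $G_{t,1,1}$ is $[z_{t,1,1},z_{t,1,1}+2\ell]$ up to sign. Lemma 2(b) now gives (8).

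### B.3 Reduction to the Cumulative Weights

Let $\zeta_{t,a}=g_{t,a}-\mathbb E[g_{t,a}\mid\mathcal F_t]$. Its conditional variance is $\tilde O(N_{t,a}^{-2})=\tilde O(1/t)$. By (3) and a union bound over arms, $\sum_{s<t}\zeta_{s,a}=\tilde O(1)$ for all $a$ and $t$, outside an event of probability $0.01$.

By Lemma 1(b), (E5) and (6), the cumulative gains $L_{t,a}=\sum_{s<t}g_{s,a}$ are $\tilde O(1)$. With (8), this gives $\sum_{s<t}1/N_{s,a}=\tilde O(1)$. Since $N_{s,a}$ is non-decreasing,
$$1/N_{t,a}=\tilde O(1/t),\qquad g_{t,a}=\tilde O(1/t).$$

Let $W_{t,a}=1+\sum_{s<t}\omega_{s,a}$, so that $\sum_aW_{t,a}=t$. By (E1), $|W_{t,a}-N_{t,a}|\le Ct^{1-\alpha}$. Therefore $W_{t,a}/N_{t,a}\in[1/2,2]$ for $t\ge t_1$, where $t_1=\tilde O(1)$. As $W_{t,a}\ge1$, we also have $1/W_{t,a}=\tilde O(1/t)$ for every $t$. Now (8) and (7) become
$$g_{t,a}=\frac{1+\epsilon_t\mathbf 1_{a=1}}{W_{t,a}}+\zeta_{t,a}+\tilde O(t^{-1-\alpha}),\tag{9}$$
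$$\epsilon_t\le C_1(n/W_{t,1})^{1/6}+4bW_{t,1}+\tilde O(t^{-\alpha}),\tag{10}$$
for a constant $C_1=C_1(\alpha)$.

Finally, consider the mixability gaps $m_t$ of Lemma 1. Part (a) of that lemma gives $m_t=\tilde O(1/t)$ and $\beta_{t+1}^2-\beta_t^2=\tilde O(t^{-2})$. So for $s\le t$,
$$\beta_t-\beta_s\le(\beta_t^2-\beta_s^2)^{1/2}=\tilde O(s^{-1/2}).$$
Since $m_s=(\beta_{s+1}-\beta_s)\log K$, summing over dyadic blocks gives
$$\sum_{s<t}s^{1/3}m_s=\tilde O(1).\tag{11}$$

### B.4 The Potential

We drop the index $t$ and write $x^+$ for the value of $x$ at time $t+1$. Define
$$y_a=\frac{KW_a}t,\qquad r_a=K\omega_a,\qquad u_a=\frac{(KW_a)^{1/3}}K,\qquad k=t^{1/3}-\sum_au_a,$$
$$H=-\sum_a\log y_a,\qquad J=\sum_a\big(y_a^{-2/3}-1\big).$$
Both $y$ and $r$ sum to $K$. Jensen's inequality and $\log x\le x-1$ give
$$0\le k\le\frac{t^{1/3}H}{3K},\qquad0\le H\le\frac32J .$$
Adding a multiple of $\sum_a(y_a-1)=0$ turns each of $H$ and $J$ into a sum of non-negative terms. Keeping only the term $a=1$ gives
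$$H\ge y_1-1-\log y_1,\qquad J\ge y_1^{-2/3}-2 .\tag{12}$$

Let $\bar L=\beta\log\big(\frac1K\sum_ae^{L_a/\beta}\big)$. The lag of arm $a$ is
$$D_a=\bar L-L_a=-\beta\log r_a .$$
In the first round we set $\bar L=0$, so that $D=0$. Afterwards $\beta>0$ almost surely. Since the $L_a$ are $\tilde O(1)$, so are the $D_a$. For fixed $L$, the soft maximum $\bar L$ is non-increasing in $\beta$, and $\beta^+\ge\beta$. Hence
$$D_a^+-D_a\le\langle\omega,g\rangle+m-g_a.\tag{13}$$
The potential is
$$\mathcal E=\sum_au_aD_a-\beta k+t^{1/3}H .$$
It vanishes at $t=K$.

**The potential controls $H$.** Put $v_a=y_a^{1/3}$. Then
$$v_a\log r_a\le v_a\log v_a+r_a-v_a\le v_a^2-2v_a+r_a .$$
Since $\sum_av_a^2\le K$, we get $\sum_av_a\log r_a\le2\sum_a(1-v_a)$. This says that $\sum_au_aD_a\ge-2\beta k$. By (6),
$$\mathcal E\ge t^{1/3}H-3\beta k\ge(1-\beta/K)\,t^{1/3}H\ge\tfrac12t^{1/3}H.\tag{14}$$

**Increments.** We split $\mathcal E^+-\mathcal E$ into three parts.

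*First part.* Taylor's formula gives
$$u_a^+-u_a=\frac{r_ay_a^{-2/3}}{3Kt^{2/3}}+\tilde O(t^{-5/3}),\qquad k^+-k=\frac{K-\sum_ar_ay_a^{-2/3}}{3Kt^{2/3}}+\tilde O(t^{-5/3}).$$
We have $r_aD_a=-\beta r_a\log r_a\le\beta(1-r_a)$ and $\beta^+k^+\ge\beta k^+$. Therefore
$$\sum_aD_a(u_a^+-u_a)-(\beta^+k^+-\beta k)\le\frac{\beta J}{3Kt^{2/3}}+\tilde O(t^{-5/3}).$$

*Second part.* Let $\mu=\sum_a(t^{1/3}\omega_a-u_a)\zeta_a$. We use (13) and then (9), noting that $\sum_au_a/W_a=t^{-2/3}(J+K)$:
$$\begin{aligned}\sum_au_a^+(D_a^+-D_a)&\le(t+1)^{1/3}\big(\langle\omega,g\rangle+m\big)-\sum_au_ag_a\\&\le t^{1/3}\sum_a\frac{\omega_a}{W_a}-\frac{J+K}{t^{2/3}}+\frac{t^{1/3}\epsilon\,\omega_1}{W_1}+t^{1/3}m+\mu+\tilde O(t^{-2/3-\alpha}).\end{aligned}$$

*Third part.* Since $H=K\log(t/K)-\sum_a\log W_a$,
$$(t+1)^{1/3}H^+-t^{1/3}H=\frac{H/3+K}{t^{2/3}}-t^{1/3}\sum_a\frac{\omega_a}{W_a}+\tilde O(t^{-5/3}).$$

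Adding the three parts, and using $H/3\le J/2$ and $\beta\le K/2$, we obtain
$$\mathcal E^+-\mathcal E\le-\frac J{3t^{2/3}}+\frac{t^{1/3}\epsilon\,\omega_1}{W_1}+t^{1/3}m+\mu+\tilde O(t^{-2/3-\alpha}).\tag{15}$$
The $\mu_t$ are martingale differences with conditional variances $\tilde O(t^{-4/3})$. By (3), their partial sums are $\tilde O(1)$ outside an event of probability $0.01$. In total we have discarded probability at most $0.07$.

### B.5 Proof of Proposition 2

It remains to bound the term in $\epsilon$. Let $Q=t^{1/3}(n/W_1)^{1/6}$. Since $W_1\le W_1^+\le2W_1$,
$$Q^+-Q\le\frac{(n/W_1)^{1/6}}{3t^{2/3}}-\frac{Q\,\omega_1}{15\,W_1}.$$
Set $\mathcal E'=\mathcal E+15C_1Q$. By (10) and (15),
$$(\mathcal E')^+-\mathcal E'\le\frac{5C_1(n/W_1)^{1/6}-J/3}{t^{2/3}}+4bT^{1/3}\omega_1+t^{1/3}m+\mu+\tilde O(t^{-2/3-\alpha}).$$
We have $n/W_1=YT/(ty_1)$. Young's inequality with exponents $4$ and $4/3$, followed by (12), gives
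$$5C_1(n/W_1)^{1/6}-\frac J3\le\frac{y_1^{-2/3}-J}3+C\Big(\frac{YT}t\Big)^{2/9}\le C\Big(\frac{YT}t\Big)^{2/9}.$$
Now sum over time, using (11), the last bound of (E5), and the initial value $\mathcal E'_K=\tilde O(T^{1/6})$. Since $\mathcal E\le\mathcal E'$,
$$\mathcal E_t\le CT^{1/3}\big(Y^{2/9}+bn\big)+\tilde O\big(T^{(1-\alpha)/3}\big).$$
As $T\ge(Kd/\eta)^{C_0}$, the last term is at most $T^{1/3}$ when $C_0$ is large.

Suppose that $\sigma\le T$. For large $C_0$ we have $\sigma>n\ge t_1$, because $T\le Kn$. So $W_{\sigma,1}\ge n/2$ and $y_{\sigma,1}\ge YT/(2\sigma)\ge6$. Then (12) gives $H_\sigma\ge y_{\sigma,1}/2$, and (14) gives
$$\mathcal E_\sigma\ge\frac{YT}{8\sigma^{2/3}}\ge\frac{YT^{1/3}}8 .$$
It follows that $Y\le C(Y^{2/9}+bn)$. This is false for $Y=C_0(1+bn)$ and $C_0$ large. ∎

### B.6 Proof of Theorem 1

Take $n=\lceil\log(1/\delta)/(20\Delta^2)\rceil$. The assumption on $\Delta$ ensures that $n\ge(Kd/\eta)^{C_0}$. Let $\mathcal R$ be the event that arm 1 is pulled at least $n$ times before the algorithm stops.

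**The event $\mathcal R$ is likely.** Let $E$ be the event that the algorithm stops and returns $S^\star(\theta)$ after fewer than $n$ pulls of arm 1. Let $\theta'\in\Theta$ be obtained by replacing $\Delta$ with $-\Delta$. Then $\mathbb P_{\theta'}(E)\le\delta$.

The event $E$ depends on arm 1 only through its first $n-1$ observations. All other sources of randomness have the same law under $\theta$ and $\theta'$. The data-processing inequality gives
$$\mathbb P_\theta(E)\log(1/\delta)-\log2\le2\Delta^2(n-1)\le\tfrac1{10}\log(1/\delta).$$
So $\mathbb P_\theta(E)\le0.26$. A run that never stops pulls arm 1 infinitely often, almost surely, by forced exploration. Therefore $\mathbb P_\theta(\mathcal R)\ge1-0.26-\delta\ge0.73$.

**Samples.** By Proposition 2, the event $\mathcal R\cap\{\sigma>T\}$ has probability at least $0.6$. On it, $\tau_\delta\ge\max\{n,T-K\}\ge T/2$. The first claim follows from $n\ge T^\star\log(1/\delta)/40$ and $bn\le\eta\log(1/\delta)/d$.

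**Draws.** With probability at least $0.73-0.5-0.02>1/5$, the events $\mathcal R$, (E1) and (E2) hold and the first coordinate of $B_{1,n}$ is non-negative. Round $\sigma$ is then played, (4) holds in that round, and $(\hat\theta_\sigma)_{1,1}\ge\Delta/2$.

A draw in $\Theta$ is therefore accepted only if $\lambda_{1,1}\le0$. By Chebyshev's inequality, $\Pi_\sigma(|\lambda_{1,1}|\le1)\ge1-4/(\eta n)\ge1/2$. The entries of a draw are independent, so
$$\frac1{M_\sigma^\circ}\le2\bar\Phi\Big(\frac{\Delta\sqrt{\eta n}}2\Big)\le e^{-\eta n\Delta^2/8}\le\delta^{\eta/160}.$$
Under the last hypothesis of the theorem, this forces $\eta\log(1/\delta)\le160\log M$. Substituting into the first claim and decreasing $c$ completes the proof. ∎

## C LIMITING DESIGN

### C.1 Proof of Theorem 2

Here $\tilde O$ hides powers of $\log t$ and almost surely finite constants, which may depend on the instance. Let $\bar V_t=V_t/t$.

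**The maximizer.** By Hölder's inequality, $F$ is concave. It is strictly concave where it is finite, because a non-zero quadratic form cannot be constant on a set of positive measure. By Fatou's lemma, it is upper semicontinuous on $\{V\succeq0\}$. As $F(V_{\rm D})$ is finite, the maximizer $V_\rho$ exists and is unique.

**Estimation.** Azuma's inequality and $\alpha<1/2$ give, almost surely for large $t$,
$$c\,t^{-\alpha}I\preceq\bar V_t\preceq CI.\tag{16}$$
We use two results of Abbasi-Yadkori et al. (2011). Their self-normalized bound, applied to each objective, gives $\|\hat\theta_t-\theta\|_{V_t}^2=O(\log t)$ almost surely. Their elliptical potential lemma gives $\sum_{t\le T}a_t^\top V_t^{-1}a_t=O(\log T)$. In particular $\hat\theta_t\to\theta$, so $\hat S_t=S^\star(\theta)$ for large $t$.

**Moments.** Let $\pi_{x,V}$ be the law $\mathcal N(x,\Sigma\otimes(\rho V)^{-1})$ conditioned on $\Lambda$. Suppose that $V$ satisfies bounds of the form (16) and that $x$ is within distance $1$ of $\theta$. Integrating the density over a bounded part of $\Lambda$ shows that the conditioning event has probability at least $c\,t^{-\alpha dh/2}$. Before conditioning, $\rho\|\lambda-x\|_V^2$ is $\chi^2_{dh}$. Hence
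$$\mathbb E_{\pi_{x,V}}\exp\big(\rho\|\lambda-x\|_V^2/4\big)\le C\,t^{\alpha dh/2}.\tag{17}$$
Every fixed moment of $\|\lambda-x\|_V$ is therefore $\tilde O(1)$.

We also have $\|U\|_{aa^\top}^2\le(a^\top V^{-1}a)\|U\|_V^2\le Ct^\alpha\|U\|_V^2$. So the gains have conditional second moments $\tilde O(t^{2\alpha})$. By (17) and the conditional Borel–Cantelli lemma, $\|g_t\|_\infty=\tilde O(t^\alpha)$. By Lemma 1, the regret of AdaHedge after $T$ rounds is $\tilde O(T^{1/2+\alpha})=o(T)$.

**Gains are gradients.** In a direction $A$, the first two derivatives of $F$ are
$$\nabla F(V)[A]=\frac\rho2\,\mathbb E_{\pi_{\theta,V}}\|\lambda-\theta\|_A^2,\qquad\nabla^2F(V)[A,A]=-\frac{\rho^2}4\mathrm{Var}_{\pi_{\theta,V}}\big(\|\lambda-\theta\|_A^2\big).$$
Write $\nabla_t=\nabla F(\bar V_t)$. The derivative of $x\mapsto\mathbb E_{\pi_{x,V}}\|\lambda-x\|^2_{aa^\top}$ in a direction $U$ is
$$-2\,\mathbb E\langle\lambda-x,U\rangle_{aa^\top}+\rho\,\mathrm{Cov}\big(\|\lambda-x\|_{aa^\top}^2,\langle\lambda-x,U\rangle_V\big)=\tilde O(t^\alpha)\|U\|_V .$$
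Since $\|\hat\theta_t-\theta\|_{\bar V_t}=\tilde O(t^{-1/2})$, integrating from $\theta$ to $\hat\theta_t$ gives
$$\tfrac\rho2\,\mathbb E[g_{t,a}\mid\mathcal F_t]=\nabla_t[aa^\top]+o(1).$$
By the martingale strong law, martingale differences with conditional variances $\tilde O(t^{2\alpha})$ have partial sums $o(T)$. The regret bound thus gives
$$\sum_{t\le T}\nabla_t[V_\rho]\le\sum_{t\le T}\nabla_t[V_{\omega_t}]+o(T).$$

We next replace $\omega_t$ by the arm actually pulled. For large $t$,
$$\nabla_t[V_{\omega_t}]\le(1+2t^{-\alpha})\,\mathbb E\big[\nabla_t[a_ta_t^\top]\mid\mathcal F_t\big].$$
Moreover $\nabla_t[a_ta_t^\top]=\tilde O(t\,a_t^\top V_t^{-1}a_t)$, so $\sum_{t\le T}t^{-\alpha}\nabla_t[a_ta_t^\top]=\tilde O(T^{1-\alpha})$. The strong law then gives
$$\sum_{t\le T}\nabla_t[a_ta_t^\top-V_\rho]\ge-o(T).\tag{18}$$

**Convergence.** We have $\bar V_{t+1}=\bar V_t+(a_ta_t^\top-\bar V_t)/(t+1)$. On the segment between these two matrices, the Hessian of $F$ is $\tilde O(t^{2\alpha})$. By Taylor's formula and concavity,
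$$\begin{aligned}(t+1)F(\bar V_{t+1})-tF(\bar V_t)&=F(\bar V_t)+\nabla_t[a_ta_t^\top-\bar V_t]+\tilde O(t^{2\alpha-1})\\&\ge F(V_\rho)+\nabla_t[a_ta_t^\top-V_\rho]-o(1).\end{aligned}$$
Summing and using (18), we get $\liminf_tF(\bar V_t)\ge F(V_\rho)$. Every limit point of $\bar V_t$ has the form $V_\omega$. Upper semicontinuity and uniqueness give $\bar V_t\to V_\rho$ and $F(\bar V_t)\to F(V_\rho)$.

**Draws.** Moving the centre $x$ in a direction $U$ changes the log-probability of $\Lambda$ at rate $\rho\,\mathbb E_{\pi_{x,V}}\langle\lambda-x,U\rangle_V=\tilde O(\|U\|_V)$. Hence $\log M_t=-\log P(\bar V_t)+o(1)$, and (2) gives $M_t\to M_\rho$.

If $V_\rho$ is singular, the last claim is trivial. Otherwise, (2) and $F(V_\rho)\ge F(V_{\rm D})$ give
$$\log M_\rho+\frac d2\log\det V_\rho\ge\log\frac1{P(V_{\rm D})}+\frac d2\log\det V_{\rm D}\ge\frac d2\log\det V_{\rm D}.\qquad∎$$

### C.2 Proof of Corollary 1

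Let $x_1,\dots,x_h$ be the eigenvalues of $V_{\rm D}^{-1}V_\rho$. The Kiefer–Wolfowitz theorem states that $a^\top V_{\rm D}^{-1}a\le h$ for every arm, so $\sum_ix_i\le h$. By Theorem 2,
$$\sum_i(x_i-1-\log x_i)\le-\sum_i\log x_i\le\frac2d\log M .$$
Each term on the left is non-negative, so $x_i\le\kappa$ for all $i$. This gives $V_\rho\preceq\kappa V_{\rm D}$ and $\mathcal T(V_\rho)\ge\mathcal T(V_{\rm D})/\kappa$. The bound on $\kappa$ follows from $\log\kappa\le\kappa/2$.

In the unstructured case, write $V_\rho=\mathrm{diag}(\omega)$. Then $-\frac1K\sum_i\log x_i=\mathrm{KL}(\text{uniform}\,\|\,\omega)$, and Pinsker's inequality gives the last claim.

It remains to bound $\tau_\delta$. Fix $\lambda\in\Lambda$ and $p>\frac12\|\lambda-\theta\|^2_{V_\rho}$. Let $Z_t$ be the log-likelihood ratio of $\theta$ against $\lambda$ after $t$ samples. By Theorem 2 and the strong law, $Z_t/t\to\frac12\|\lambda-\theta\|^2_{V_\rho}$ almost surely. Correctness under $\theta$ and under $\lambda$ gives
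$$\mathbb P_\theta(\tau_\delta\le t)\le\delta+\delta e^{pt}+\mathbb P_\theta(Z_t>pt).$$
For $t=\lfloor(1-\varepsilon)\log(1/\delta)/p\rfloor$, the right side tends to $0$ with $\delta$. So $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge(1-\varepsilon)/p$. Optimizing over $\varepsilon$, $p$ and $\lambda$ completes the proof. ∎

### C.3 Proof of Proposition 1

Fix $\omega$ in the interior of the simplex. Under $\mathcal N(\theta,I_d\otimes(\rho V_\omega)^{-1})$, the entries have standard deviations $O(\Delta)$. The mass of $\Theta$ thus tends to $1$, and $P(V_\omega)\to\bar\Phi(z\sqrt{R\omega_1})$. After removing the constant in (2), the concave functions $\omega\mapsto F(V_\omega)$ converge pointwise, and hence locally uniformly, to
$$f(\omega)=-\log\bar\Phi\big(z\sqrt{R\omega_1}\big)+\frac d2\sum_a\log\omega_a .$$
Up to a constant, $f$ is the function $F$ associated with a half-space, so it is strictly concave. Consider the point
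$$\omega_1=\frac{d+\psi(z)}{dK+\psi(z)}=\frac1R,\qquad\omega_a=\frac d{dK+\psi(z)}\quad(a\ge2).$$
There, all partial derivatives of $f$ equal $(dK+\psi(z))/2$, so this point is the unique maximizer of $f$. By concavity and locally uniform convergence, the maximizers of $F$ converge to it. Both claims follow, since $M_\rho=1/P(V_\rho)$ and $\mathcal T(V_\omega)/T^\star=1/\omega_1$. ∎

## D TECHNICALITIES

AdaHedge plays $\omega_{t,a}\propto\exp(L_{t,a}/\beta_t)$, where
$$L_t=\sum_{s<t}g_s,\qquad\beta_t=\frac1{\log K}\sum_{s<t}m_s,\qquad m_t=\beta_t\log\sum_a\omega_{t,a}e^{g_{t,a}/\beta_t}-\langle\omega_t,g_t\rangle .$$
When $\beta_t=0$, these expressions are read as limits. In particular, the first allocation is uniform.

**Lemma 1** (de Rooij et al., 2014, Section 2, restated for gains). *The weights do not change when all gains are multiplied by a positive constant. For non-negative gains:*

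*(a) $0\le m_t\le\|g_t\|_\infty$ and $\beta_tm_t\le\|g_t\|_\infty^2/8$.*

*(b) $\max_aL_{t,a}\le\sum_{s<t}\langle\omega_s,g_s\rangle+2\beta_t\log K$.*

*(c) $\beta_t\log K\le\big(\log K\sum_{s<t}\sum_a\omega_{s,a}g_{s,a}^2\big)^{1/2}+(1+\log K)\max_{s<t}\|g_s\|_\infty$.*

**Lemma 2.** *Let $G$ be a standard Gaussian conditioned on an interval $I$ at distance $z$ from $0$.*

*(a) $G^2$ is stochastically dominated by $z^2+\chi_2^2$.*

*(b) If $I\supseteq[-\ell,\ell]$, then $1-3/\ell^2\le\mathbb E[G^2]\le1$. The lower bound also holds if $I=[z,z']$ with $z'\ge\ell$.*

*Proof.* (a) On $x>0$, the density of $G^2-z^2$ is proportional to $e^{-x/2}$ times
$$(x+z^2)^{-1/2}\Big(\mathbf 1_I\big(\sqrt{x+z^2}\big)+\mathbf 1_I\big(-\sqrt{x+z^2}\big)\Big).$$
This factor is non-increasing in $x$, and $\chi_2^2$ has density proportional to $e^{-x/2}$. Stochastic domination follows.

(b) For $I=[-p,q]$ with $p,q\ge0$, integration by parts gives
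$$\mathbb E[G^2]=1-\frac{p\varphi(p)+q\varphi(q)}{\int_I\varphi}\le1 .$$
For the lower bound, let $N$ be a standard Gaussian. The law of $N$ conditioned on an interval is stochastically increasing in both endpoints. In both cases, after conditioning on the sign of $G$, we see that $|G|$ dominates $|N|$ conditioned on $|N|\le\ell$. Hence
$$\mathbb E[G^2]\ge\mathbb E\big[N^2\mathbf 1_{|N|\le\ell}\big]\ge1-\frac{\mathbb E[N^4]}{\ell^2}=1-\frac3{\ell^2}.\qquad∎$$
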